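# A Note on the Best Possible Kiefer Approximation of the Local Time of the Empirical Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely the local time at zero of the uniform empirical process, formed from one infinite sample, can follow the local time at zero of a Kiefer process. Under every joint construction the two differ, almost surely for infinitely many $n$, by at least a constant multiple of $n^{-1/4}\log n\,(\log\log n)^{1/4}$. We also construct a coupling that attains this order, uniformly in the time parameter. The same rate is optimal for the total local time of Efron's bootstrapped empirical process, if the data have a continuous distribution and all resamples are generated by inversion from one uniform sequence.

**RÉSUMÉ**

Nous montrons que la vitesse optimale d'approximation presque sûre du temps local en zéro du processus empirique uniforme par celui d'un processus de Kiefer est $n^{-1/4}\log n\,(\log\log n)^{1/4}$. La borne inférieure vaut pour tout couplage.

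*AMS Subject Classification:* 60F15, 60J55, 62G30, 62G09.

*Keywords & Phrases:* local time, empirical process, Kiefer process, strong approximation, lower bound, bootstrap.

## 1. INTRODUCTION AND MAIN RESULTS

Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $(0,1)$, and let $\beta_1,\beta_2,\ldots$ be independent Brownian bridges. For $0\le t\le1$ put

$$D_n(t)=\sum_{i\le n}(1\{\xi_i\le t\}-t),\qquad K_n(t)=\sum_{i\le n}\beta_i(t). \tag{1.1}$$

Then $U_n=n^{-1/2}D_n$ is the uniform empirical process, $(K_n)$ is a Kiefer process, and each $B_n=n^{-1/2}K_n$ is a Brownian bridge. A *coupling* is any construction of $(\xi_i)$ and $(\beta_i)$ on one probability space. The local time $L^0_t(U_n)$ is $n^{-1/2}$ times the number of zeros of $U_n$ in $(0,t]$, and $L_t^0(B_n)$ is the occupation density of $B_n$ at zero up to time $t$.

DWASS (1961) showed that $L_1^0(U_n)$ is asymptotically Rayleigh distributed, which is the law of $L_1^0(B_n)$. RÉVÉSZ (1982) approximated it almost surely by the local times of a sequence of bridges, with error $O(n^{-1/4+\epsilon})$. KHOSHNEVISAN (1992) obtained a process version with error $o(n^{-1/4}(\log n)^{3/4+\epsilon})$. In these approximations the bridges are not required to come from one Kiefer process, as they do in the path approximation of KOMLÓS, MAJOR & TUSNÁDY (1975). HELMERS (1994) proved the bootstrap version of Dwass's theorem by computing moments. He pointed out that local time is a discontinuous functional, and that a strong approximation for the bootstrap seemed hard to find.

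Our purpose is to find the exact order of the best approximation when the joint law in $n$ is respected on both sides. Put

$$r_n=n^{-1/4}\log n\,(\log\log n)^{1/4}. \tag{1.2}$$

**THEOREM 1.** *There is a constant $c>0$ such that, for every coupling,*

$$\limsup_{n\to\infty}\ r_n^{-1}\,|L_1^0(U_n)-L_1^0(B_n)|\ge c\quad a.s.$$

**THEOREM 2.** *There are a coupling and a constant $C<\infty$ such that*

$$\limsup_{n\to\infty}\ r_n^{-1}\sup_{0\le t\le1}|L_t^0(U_n)-L_t^0(B_n)|\le C\quad a.s.$$

*In this coupling also $\sup_t|U_n(t)-B_n(t)|=O(n^{-1/2}\log^2n)$ a.s.*

Thus Révész's order can be achieved with a Kiefer process, whereas Khoshnevisan's cannot when $\epsilon\le1/4$.

Now let $F_n$ be the empirical *df* of the first $n$ terms of an i.i.d. sequence with a continuous *df*, independent of $(\xi_i)$. Generate Efron's resample by inversion, as $F_n^{-1}(\xi_1),\ldots,F_n^{-1}(\xi_n)$. The bootstrapped empirical process is then $U_n^*=U_n\circ F_n$. All zeros of $U_n$ are multiples of $1/n$, and $F_n$ takes each such value on exactly one interval. As in HELMERS (1994), count each of these intervals as one zero. Omitting the trivial zero to the left of the data, we get $L_1^0(U_n^*)=L_1^0(U_n)$ for all $n$. Hence:

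**COROLLARY.** *For this resampling scheme, Theorem 1 and the case $t=1$ of the local time bound in Theorem 2 hold with $L_1^0(U_n^*)$ in place of $L_1^0(U_n)$.*

The closest optimality result known to us is that of CSÖRGŐ & HORVÁTH (1989) for random walk local time, which concerns the Skorokhod embedding. DEHEUVELS (1997) gave a lower bound for Kiefer approximation of the quantile process. Local times along lines of the Brownian sheet were studied by WALSH (1978) and LACEY (1990). KHOSHNEVISAN, RÉVÉSZ & SHI (2005) used them to approximate the crossings of a two-parameter walk. We know of no earlier lower bound for the present problem, nor of an upper bound with exponent $1/4$ in the Kiefer setting. For further properties of empirical local time see CSÖRGŐ, SHI & YOR (1999).

## 2. PROOF OF THEOREM 1

Throughout, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and

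$$\lambda=\log n,\qquad \Lambda=(n\log\log n)^{1/2}.$$

Let $N_n(t)=\sqrt n\,L_t^0(U_n)$ and $\ell_n(t)=\sqrt n\,L^0_t(B_n)$. The latter is the semimartingale local time of $K_n$ at zero. We omit $t$ when $t=1$. Note that $\sqrt n\,r_n=\lambda\sqrt\Lambda$.

An estimate holds *w.h.p.* if, for every $\nu$, it fails with probability $O(n^{-\nu})$ when its constants are allowed to depend on $\nu$. Polynomially many such estimates hold simultaneously, a.s. for all large $n$.

We use two known facts. Let $N_n^a$ be the number of $t$ with $D_n(t)=a$. The law of the iterated logarithm of BASS & KHOSHNEVISAN (1995) gives

$$\sup_aN_n^a\le C\Lambda\quad\text{a.s. for all large }n. \tag{2.1}$$

The local time $\ell$ at zero of a Brownian bridge of duration $b$ from $x$ to $y$ satisfies (cf. PITMAN (1999))

$$P(\ell>u)=\exp\Big(-\frac{u^2+2u(|x|+|y|)+4(xy)_+}{2b}\Big),\qquad u\ge0. \tag{2.2}$$

We compare increments over $k\le\log n$ consecutive sample sizes, in the spirit of ERDŐS & RÉNYI (1970). Adding $k$ observations moves $D_n$ by at most $k$, while adding $k$ bridges occasionally moves $K_n$ by order $\sqrt{k\lambda}$. The next two lemmas transfer this difference to the local times.

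**LEMMA 1.** *There is a constant $C_1$ such that a.s., for all large $n$ and all $1\le k\le\lambda$,*
$$|N_{n+k}-N_n|\le C_1(k\lambda\Lambda)^{1/2}.$$

*Proof.* Let $V$ be the renewal function of the uniform law. That is, $V=0$ on $(-\infty,0)$ and $V(y)=1+\int_{y-1}^yV$ for $y\ge0$. Put $h(x)=V(-x)$ and $f(x)=h(x)-h(x+1)$. The only discontinuity of $h$ is a unit jump at zero, and $h'=-f$ a.e. Moreover $f=0$ on $(0,\infty)$. Since $V(y)-2y$ converges exponentially fast (STONE (1965)), we have $|f(x)-2|\le Ce^{-c|x|}$ for $x\le0$.

Almost surely, $D_n$ reaches zero only by its downward drift. Hence $dh(D_n)=-f(D_n(t-))\,dD_n+dN_n$. As $D_n(0)=D_n(1)=0$,

$$N_n=\int_0^1f(D_n(t-))\,dD_n(t).$$

The function $D_{n+k}-D_n$ is bounded by $k$ and has total variation at most $2k$. Therefore

$$N_{n+k}-N_n=\int_0^1\psi\,dD_n+O(k),\qquad \psi(t)=f(D_{n+k}(t-))-f(D_n(t-)),$$

and $|\psi(t)|\le C\exp(-c(|D_n(t-)|-k)_+)$.

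Condition on $\xi_{n+1},\ldots,\xi_{n+k}$, so that $\psi$ is predictable. Write $dD_n=dM-D_n(1-t)^{-1}dt$, where $M$ is a martingale with unit jumps and $d\langle M\rangle=(n-D_n/(1-t))\,dt$. We have $|\psi D_n|\le Ck$ a.e. Except with probability $n^{-3}$, no observation lies in $(1-n^{-4},1]$, and then $D_n=n(1-t)$ there. It follows that

$$\int_0^1|\psi D_n|(1-t)^{-1}dt\le Ck\lambda.$$

By the occupation formula, $n\int\psi^2dt\le Ck\sup_aN_n^a$. So (2.1) bounds the bracket of $\int\psi\,dM$ by $Ck\Lambda$, eventually. By Freedman's inequality, the probability that this bound holds while $|\int_0^1\psi\,dM|>C'(k\lambda\Lambda)^{1/2}$ is $O(n^{-3})$ for large $C'$. Apply the Borel–Cantelli lemma. □

**LEMMA 2.** *There is a constant $c_1>0$ with the following property. For each $0<\alpha<1$, a.s. there are infinitely many $n$ such that, for some $1\le k\le\alpha\lambda$,*
$$|\ell_{n+k}-\ell_n|\ge c_1\alpha^{1/4}\lambda\sqrt\Lambda .$$

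*Proof.* Write $dK_n=dW_n-K_n(1-t)^{-1}dt$, where $W_n$ is the sum of the Brownian motions driving $\beta_1,\ldots,\beta_n$. Let $T=[\frac14,\frac12]$, and let $\ell_n^a[T]$ be the local time of $K_n$ at $a$ accumulated during $T$.

*Step 1: a continuity estimate.* If $n/2\le m\le n$, $|a|\le\sqrt n$ and $\delta=|a|+(n-m)^{1/2}$, then

$$E|\ell_n^a[T]-\ell_m^0[T]|\le Cn^{1/4}\delta^{1/2}. \tag{2.3}$$

To see this, subtract the two Tanaka formulae. The boundary terms and $\int_T1\{K_n\le a\}\,d(K_n-K_m)$ have $L^1$ norm $O(\delta)$. What remains is $\int_T(1\{K_n\le a\}-1\{K_m\le0\})\,dK_m$. Its integrand vanishes unless $|K_m|\le|a|+|K_n-K_m|$, an event of probability $O(\delta/\sqrt n)$. So the drift part contributes $O(\delta)$, and the martingale part has second moment $O(\delta\sqrt n)$.

*Step 2: large local times.* Let $m_r=2^{r^2}$. The processes $K_{m_r}-K_{m_{r-1}}$ are independent. By (2.2), the local time of the $r$th one at zero during $T$ exceeds $c(m_r\log r)^{1/2}$ with probability at least $c/r$. Hence this happens infinitely often. By (2.3) and exchangeability of the $\beta_i$, this local time differs from $\ell^0_{m_r}[T]$ by $o(\sqrt{m_r})$ a.s. So there is $c_2>0$ such that a.s.

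$$\ell_m^0[T]\ge c_2(m\log\log m)^{1/2}\quad\text{for infinitely many }m\in\{m_r\}. \tag{2.4}$$

*Step 3: many orthogonal increments.* Fix a large $m$. For the rest of this proof, $\lambda$ and $\Lambda$ are evaluated at $m$, and we freely discard events of probability $O(m^{-c})$. Put

$$k=\lfloor\alpha\lambda\rfloor,\quad J=\lfloor m^{0.01}\rfloor,\quad n_j=m+j\lfloor\sqrt m\rfloor,\quad \Delta_j=K_{n_j+k}-K_{n_j}\qquad(1\le j\le J),$$

$$\psi_j=1\{K_{n_j+k}\le0\}-1\{K_{n_j}\le0\},\qquad \tilde\psi_j=\psi_j\,1\{\psi_i=0\text{ for all }i<j\}.$$

If $\psi_j(t)\ne0$, then $|K_{n_j}(t)|\le|\Delta_j(t)|$. For $i<j$, the process $K_{n_j}$ contains at least $\sqrt m/2$ bridges that are independent of $(K_{n_i},\Delta_i,\Delta_j)$. Consequently, uniformly in $t$,

$$P(\psi_j\ne0)\le C(k/m)^{1/2},\qquad P(\psi_i\psi_j\ne0)\le Ckm^{-3/4}. \tag{2.5}$$

Tanaka's formula gives

$$\tfrac12(\ell_{n_j+k}-\ell_{n_j})=\int_0^1\psi_j\,dK_{n_j}+\int_0^11\{K_{n_j+k}\le0\}\,d\Delta_j .$$

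The last integral and the drift part of the first have $L^1$ norm $O(\sqrt k)$. Replace $W_{n_j}$ by $W_m$, and then $\psi_j$ by $\tilde\psi_j$. By (2.5), these changes have second moments $O(J\sqrt k)$ and $O(Jkm^{1/4})$. Markov's inequality now shows that, for all $j$,

$$|\tfrac12(\ell_{n_j+k}-\ell_{n_j})-M_j|\le m^{1/5},\qquad M_j=\int_0^1\tilde\psi_j\,dW_m. \tag{2.6}$$

Let $v_j=m\int_0^1\tilde\psi_j^2\,dt$. By (2.5) and Markov's inequality, $v_j\le v_+:=J^{5/4}\sqrt m$ for all $j$.

Put $w=\kappa(k\lambda)^{1/2}$, and call $j$ *good* if $\Delta_j\ge w$ throughout $T$. These events are independent. Each has probability at least $c\exp(-C\kappa^2\lambda)\ge2J^{-1/16}$, if $\kappa$ is a small absolute constant. So at least $J^{15/16}$ indices are good.

For good $j$ we have $\psi_j^2=1$ whenever $t\in T$ and $-w<K_{n_j}(t)\le0$. Hence

$$v_j\ge\frac m{n_j}\int_{-w}^0\ell_{n_j}^a[T]\,da-m\int_0^1(\psi_j^2-\tilde\psi_j^2)\,dt .$$

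By (2.3), the first integral differs from $w\ell_m^0[T]$ by at most $m^{0.38}$ in $L^1$. By (2.5), the last term has expectation at most $m^{0.27}$. Thus $v_j\ge\frac12w\ell_m^0[T]-m^{0.45}$ for all good $j$. If $m$ satisfies the inequality in (2.4), then $v_j\ge v_-:=c_2w\Lambda/3$ for all good $j$.

*Step 4: one increment is large.* Condition on $(\beta_i)_{i>m}$. This fixes the good indices and leaves $W_m$ a Brownian motion. The $\tilde\psi_j$ have disjoint supports. By Knight's theorem (REVUZ & YOR (1999), Chapter V), we can therefore write $M_j=Z_j(v_j)$ with conditionally independent standard Brownian motions $Z_j$.

Let $y=\kappa(v_-\lambda)^{1/2}$. Requiring $Z_j(v_-)\ge y+\sqrt{v_-}$, followed by no drop of size $\sqrt{v_-}$ below this value, gives

$$P\big(Z_j\ge y\text{ on }[v_-,v_+]\big)\ge c\,e^{-2\kappa^2\lambda}(v_-/v_+)^{1/2}\ge J^{-11/16}$$

for small $\kappa$. Except with probability $\exp(-J^{1/4})$, this event occurs for some good $j$. If $m$ satisfies the inequality in (2.4), then (2.6) yields

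$$|\ell_{n_j+k}-\ell_{n_j}|\ge y\ge c\,\alpha^{1/4}\lambda\sqrt\Lambda .$$

The discarded probabilities are summable along $(m_r)$, and $n_j\sim m$. Together with (2.4) this proves the lemma. □

Each lemma concerns only one marginal law, so both hold under any coupling. For the pairs $(n,k)$ of Lemma 2 with $n$ large,

$$|N_n-\ell_n|+|N_{n+k}-\ell_{n+k}|\ge(c_1\alpha^{1/4}-C_1\alpha^{1/2})\lambda\sqrt\Lambda .$$

The coefficient is positive for small $\alpha$, and Theorem 1 follows. □

## 3. PROOF OF THEOREM 2

We use a two-parameter dyadic construction of the type introduced by KOMLÓS, MAJOR & TUSNÁDY (1975); see also CASTELLE & LAURENT-BONVALOT (1998). As in RIO (1994), the errors at successive scales are treated as martingale differences.

Closeness of the paths is not enough for our purpose. We shall expand the difference of the local times themselves as a martingale over the dyadic scales. Its quadratic variation is controlled by the mean square of $D_n-K_n$ near the zeros of $D_n$.

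### The coupling

We need Theorems 3.1 and 3.2 of CHATTERJEE (2012). They provide universal constants $\theta_0,C$ and the following couplings with a standard normal variable $Z$.

(a) If $S$ is a sum of $a$ independent fair signs, then $\omega=S-\sqrt a\,Z$ satisfies $E\exp(\theta_0|\omega|)\le C$.

(b) Let $a\ge3$ given signs with sum $S$ be randomly permuted. Let $S'$ be the sum of the first $a'\in[a/3,2a/3]$ of them, and let $a''=a-a'$. Then $\omega=S'-(a'/a)S-(a'a''/a)^{1/2}Z$ satisfies $E\exp(\theta|\omega|)\le\exp(1+C\theta^2S^2/a)$ for $\theta\le\theta_0$.

In case (b), since $E\omega=0$, it follows that

$$E\exp(\theta\omega)\le\exp\big(C\theta^2(1+S^2/a)\big),\qquad|\theta|\le\theta_0. \tag{3.1}$$

For $|\theta|\le\theta_0(1+S^2/a)^{-1/2}$ this follows by expanding the exponential, and for larger $|\theta|$ it is immediate. In case (a), (3.1) holds without the term $S^2/a$.

**LEMMA 3.** *For $A\subset\mathbb N$ and $0<p\le1$ there is a joint law $Q_{A,p}$ of a sequence of independent fair signs $(\epsilon_i)_{i\in A}$ and a sequence of independent $N(0,p)$ variables $(\gamma_i)_{i\ge1}$ with the following properties. It is measurable in $A$ and invariant under a change of all signs. If $A$ contains each integer independently with probability $p$, then w.h.p., uniformly in $p$, the set $A$ is such that under $Q_{A,p}$*

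$$\eta=\sum_{i\in A,\ i\le n}\epsilon_i-\sum_{i\le n}\gamma_i\quad\text{satisfies}\quad E\exp(\theta\eta)\le\exp(C\lambda\theta^2),\quad|\theta|\le c. \tag{3.2}$$

*Proof.* For an interval $J$ of integers let $a_J=|A\cap J|$. Let $S_J$ and $\Gamma_J$ be the sums of the $\epsilon_i$ and the $\gamma_i$ over $J$, and put $\eta(J)=S_J-\Gamma_J$.

Call $\{1\}$ and the intervals $(2^r,2^{r+1}]$ *roots*. For each root, independently, generate $(S_J,Z)$ by (a) and set $\Gamma_J=(p|J|)^{1/2}Z$. Then bisect repeatedly. When $J$ is split into $J'$ and $J''$, generate $S_{J'}$ and a new $Z$ by (b), given $S_J$. If (b) does not apply, generate them independently with the same marginals. Set $\Gamma_{J'}=\frac12\Gamma_J+\frac12(p|J|)^{1/2}Z$. Each $Z$ is standard normal given the past, so both sequences have the required laws. A final multiplication by an independent fair sign gives the symmetry, and does not affect (3.2).

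Call $J$ *large* if $p|J|\ge C_0\lambda$. Let $J_0\supset J_1\supset\cdots\supset J_h$ be the intervals of the construction that contain $n$, from the root down to the first one that is not large. Let $\mathcal J$ consist of the large roots up to $J_0$ and the halves of $J_0,\ldots,J_{h-1}$. Put $\zeta_J=(a_J-p|J|)/(p|J|)^{1/2}$.

For $C_0$ large, the following statements hold w.h.p.

- $|a_J-p|J||\le p|J|/10$ for all $J\in\mathcal J$.
- $J_h$ and the roots that are not large contain $O(\lambda)$ points of $A$.
- $\sum_{J\in\mathcal J}\zeta_J^2\le C\lambda$.

The first two follow from Bernstein's inequality. For the third, note that the $O(\lambda)$ minimal members of $\mathcal J$ are disjoint. By Bernstein's inequality, the independent variables $\zeta_J^2\,1\{|a_J-p|J||\le p|J|/10\}$ attached to them have a bounded exponential moment. The remaining $\zeta_J$ are geometrically weighted sums of those of the minimal members, because $\zeta_J=(\zeta_{J'}+\zeta_{J''})/\sqrt2$. Young's inequality for convolutions gives the third statement.

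Fix such an $A$. By the Schauder expansion, $\eta$ is a linear combination, with bounded deterministic coefficients, of three kinds of terms.

First there are $\eta(J_h)$, $\eta(J_h\cap[1,n])$, and the total over the roots preceding $J_0$ that are not large. Each is a difference of linear forms in $\epsilon$ and in $\gamma$, both of variance $O(\lambda)$.

Second, each large root up to $J_0$ contributes $\eta(J)=\omega+O(|\zeta_J|)Z$.

Third, each $J=J_l$ with $l<h$ contributes

$$\eta(J')-\tfrac12\eta(J)=\omega+O(|\zeta_{J'}|+|\zeta_{J''}|)\,\sigma_l+O(|\zeta_{J'}|+|\zeta_{J''}|)\,Z,\qquad\sigma_l=S_{J_l}/\sqrt{a_{J_l}} .$$

All the $O(\cdot)$ factors depend only on $A$.

The covariance matrix of $(\sigma_l)$ has entries $O(2^{-|l-l'|/2})$, and hence bounded norm. So the terms in $\sigma_l$ and in $Z$ add up to linear forms of variance $O(\lambda)$ in independent signs and in independent normal variables. Such forms satisfy (3.2).

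Let $\Omega$ be the total contribution of the $\omega$'s. By (3.1), the associated exponential supermartingale and the Cauchy–Schwarz inequality,

$$E\exp(\theta\Omega)\le\Big(E\exp\big(C\theta^2\big(\lambda+\textstyle\sum_l\sigma_l^2\big)\big)\Big)^{1/2}.$$

Gaussian linearization and $\cosh x\le e^{x^2/2}$ give $E\exp(u\sum\sigma_l^2)\le\det(\mathrm{Id}-2u\,\mathrm{Cov}\,\sigma)^{-1/2}\le e^{Cu\lambda}$ for small $u>0$. Hölder's inequality combines these bounds into (3.2). □

Now order the dyadic intervals $I\subset(0,1]$ by generation, and from left to right within a generation. Start with $A_{(0,1]}=\mathbb N$. Given the past $\mathcal F_I$, draw the *data* $(\epsilon^I,\gamma^I)$ of $I$ from $Q_{A_I,|I|}$. Assign $i\in A_I$ to the left half $I'$ if $\epsilon_i^I=1$, and to the right half $I''$ otherwise. This defines $A_{I'}$ and $A_{I''}$.

Let $\xi_i$ be the point determined by the nested intervals to which $i$ is assigned, and let

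$$\beta_i=\sum_I\gamma_i^I\tau_I,\qquad\tau_I(t)=\mathrm{dist}(t,\mathbb R\setminus I)/|I|.$$

The $\xi_i$ are independent and uniform, and the $\beta_i$ are independent bridges, so this is a coupling. Given the sets $A_I$ of one generation, the data inside its different intervals are independent, and their laws depend only on the respective $A_I$.

We drop the index $n$, put $R=D-K$, and write $D(I)$, $N(I)$, etc. for increments over $I$. To a generation we attach $b=n|I|$ and the set $T_b$ of endpoints of its intervals. Only generations with $b\ge\lambda^2$ will be used.

At dyadic points, $R=\sum_I\eta_I\tau_I$, where $\eta_I$ is the variable in (3.2) formed from the data of $I$. Let $\bar\eta_I=\eta_I$ if $A_I$ is as in Lemma 3 and $|\eta_I|\le C\lambda$. Otherwise let $\bar\eta_I=0$. Then $\bar\eta_I=\eta_I$ w.h.p., and by symmetry and (3.2),

$$E[\bar\eta_I\mid\mathcal F_I]=0,\qquad E[\exp(c\bar\eta_I^2/\lambda)\mid\mathcal F_I]\le2. \tag{3.3}$$

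We have $R(I')=\frac12(R(I)+\eta_I)$ and $R(I'')=\frac12(R(I)-\eta_I)$. From this and Bernstein's inequality, w.h.p.

$$\max_{T_b}|R|\le C\lambda^2,\qquad|R(I)|\le C\lambda,\qquad|D(I)|\le C(b\lambda)^{1/2}. \tag{3.4}$$

In the last generation, where $\lambda^2\le b<2\lambda^2$, both paths oscillate by $O(\lambda^2)$ on each interval w.h.p. This already proves the last assertion of Theorem 2.

### The error near the zero set

Put $\rho_b(x)=b/(b+x^2)$, so that

$$\rho_b(x+y)\le2\rho_b(x)(1+y^2/b). \tag{3.5}$$

**LEMMA 4.** *Let $b\ge1$, and let $T\subset[0,1]$ be an arithmetic progression of $L$ points with step $b/n$. Then, for $x>0$,*
$$P\Big(\sum_{t\in T}\rho_b(D(t))>x\sqrt L\Big)\le Ce^{-cx^2}.$$

*Proof.* By time reversal we may assume $T\subset[0,\frac12]$. On that interval the law of $D$ has a bounded density with respect to that of a compensated Poisson process of rate $n$. An increment $\Pi$ of this process over $g$ steps satisfies $\sup_xE\rho_b(x+\Pi)\le C(1+g)^{-1/2}$. So for $r\le L$ the $r$th moment of the sum is at most

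$$C^rr!\sum_{g_1+\cdots+g_r\le L}\ \prod_i(1+g_i)^{-1/2}\le C^rr!\,e^r\Big(\sum_{g\ge0}\frac{e^{-rg/L}}{(1+g)^{1/2}}\Big)^r\le(CrL)^{r/2}.$$

For $r>L$ the final bound is trivial, since the sum is at most $L$. □

**LEMMA 5.** *Almost surely, for all large $n$ and all generations with $\lambda^2\le b\le\lambda^8$,*

$$\sum_{t\in T_b}(\lambda^2+R(t)^2)\,\rho_b(D(t))\le C\lambda^2\Lambda/\sqrt b .$$

*Proof.* For $2^r<n\le2^{r+1}$ let $q$ be the power of two in $[r^{30},2r^{30})$. Put $s=n/q$, $t_i=i/q$ and $P_i=(t_{i-1},t_i]$.

*Step 1: the coarse grid.* Almost surely, for large $n$ and any $L$ consecutive points $t_i$,

$$\sum\rho_s(D(t_i))\le C(L\log\lambda)^{1/2}. \tag{3.6}$$

Indeed, choose $O(qr)$ sample sizes in $(2^r,2^{r+1}]$ with gaps at most $2^r/(qr)$. For these, (3.6) follows from Lemma 4 with $x=C\sqrt{\log r}$, a union bound over $O(q^3r)$ events, and the Borel–Cantelli lemma in $r$. If $n'$ is the chosen size nearest to $n$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|D_n-D_{n'}|\le C\sqrt s$ w.h.p. Now use (3.5).

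*Step 2: the fine part of the error.* On $T_b$ we have $R=R'+R''$ w.h.p., where

$$R'=\sum_{|I|>1/q}\bar\eta_I\tau_I,\qquad R''=\sum_{b/n<|I|\le1/q}\bar\eta_I\tau_I .$$

Let $u(t)=1+R''(t)^2/\lambda^2$. Then $u\le C\lambda^2$. For $t\in P_i$, the variable $u(t)$ depends only on $A_{P_i}$ and the data inside $P_i$. By (3.3) and Burkholder's inequality,

$$E[u(t)^2\mid A_{P_1},\ldots,A_{P_q}]\le C. \tag{3.7}$$

Put

$$\Theta_i=(b/s)^{1/2}\sum_{t\in T_b\cap P_i}u(t)\rho_b(D(t)).$$

This sum has $s/b$ terms, so Lemma 4 gives $\Theta_i\le\lambda^3$ w.h.p.

Let $\mathcal G_i$ be generated by the sets $A_{P_l}$ and the data inside $P_l$, for $l\le i$. Take $2\le i\le q/2$ and write $x=D(t_{i-2})$. Let $\chi_i$ be the indicator of $\{|x|\le q\sqrt s,\ |D(P_i)|\le s\}$, which equals $1$ w.h.p. We claim that

$$E[\chi_i\Theta_i\mid\mathcal G_{i-2}]\le C\rho_s(x). \tag{3.8}$$

Fix $t\in T_b\cap P_i$. Condition on $\mathcal G_{i-2}$, on $A_{P_i}$ and on the data inside $P_i$, and suppose $\chi_i=1$. This fixes $u(t)$. The number of observations in $P_{i-1}$ is still binomial, with $(q-i+1)s-x-D(P_i)$ trials and success probability $1/(q-i+1)$. Its variance is of order $s$. Therefore $D(t)=z+Y$, where $Y$ is a centred binomial variable and

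$$|z-x|\le2\sqrt s+|D(P_i)|+|D(t)-D(t_{i-1})|.$$

We have $P(Y=y)\le Cs^{-1/2}\rho_s(y)$. To see this, split $Y$ into two independent halves, and use Chebyshev's inequality for one and the bound $Cs^{-1/2}$ on atoms for the other. The semigroup property of Cauchy densities gives $\rho_s*\rho_b\le C\sqrt b\,\rho_s$, and by (3.5) the same holds for sums over a unit lattice. So the conditional expectation of $\rho_b(D(t))$ is at most

$$C(b/s)^{1/2}\rho_s(z)\le C(b/s)^{1/2}\rho_s(x)\Big(1+\frac{D(P_i)^2+(D(t)-D(t_{i-1}))^2}{s}\Big).$$

Given $\mathcal G_{i-2}$ alone, with $|x|\le q\sqrt s$, the two increments in the last factor are shifted binomial variables with means $O(\sqrt s)$ and variances $O(s)$. That factor thus has a bounded conditional second moment. The Cauchy–Schwarz inequality and (3.7) give (3.8).

Apply $e^y\le1+2y$, valid for $0\le y\le1$, to $\chi_i\min(\Theta_i/\lambda^3,1)$, for even and odd $i$ separately. The resulting exponential supermartingales show that w.h.p.

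$$\sum\Theta_i\le C\sum\rho_s(D(t_{i-2}))+C\lambda^4$$

over any range of consecutive indices in $[2,q/2]$. The term $\Theta_1$ is at most $\lambda^3$. The indices $i>q/2$ are treated in the same way from right to left.

Let $\mu$ give mass $\Lambda^{-1}\sqrt b\,u(t)\rho_b(D(t))$ to each $t\in T_b\setminus\{0\}$. Then $\mu(P_i)=\Theta_i\sqrt s/\Lambda$. Using (3.6) and $\lambda^4\le Cq^{1/6}$, we conclude that

$$\mu(I)\le C|I|^{1/2}+Cq^{-1/3}\le C|I|^{1/3}\quad\text{for all dyadic }I\text{ with }|I|\ge1/q. \tag{3.9}$$

*Step 3: the coarse part of the error.* For $|I|=2^{-l}>1/q$ put $z_I=(c\bar\eta_I^2/\lambda-l)_+$, with $c$ as in (3.3). Then $E[e^{z_I}\mid\mathcal F_I]\le1+2e^{-l}$. Hence $E\exp(\sum_{|I|=2^{-l}}z_I)\le e^2$, and this sum is $O(\lambda)$ w.h.p. By (3.9),

$$\sum_{|I|=2^{-l}}\mu(I)\,\bar\eta_I^2\le C\lambda\,(l+2^{-l/3}\lambda).$$

There are $O(\log\lambda)$ values of $l$, so Minkowski's inequality gives $\|R'\|_{L^2(\mu)}\le C\lambda$. Since $\lambda^2+R^2\le2(\lambda^2+R'^2)u$, and the point $t=0$ contributes only $\lambda^2$, the lemma follows. □

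### The local times

Given $\mathcal F_I$, the observations in $I$ are independent and uniform. After a linear change of time, $K$ on $I$ is a Brownian bridge of duration $b$ between its endpoint values. Let $x,y$ be the values of $D$ at the endpoints of $I$, and let $x',y'$ be those of $K$. Then

$$E[N(I)\mid\mathcal F_I]=H_b(x,y),\qquad E[\ell(I)\mid\mathcal F_I]=G_b(x',y').$$

Here $G_b$ is the integral of (2.2) over $u\ge0$. With $m=b+y-x$ denoting the number of observations in $I$,

$$H_b(x,y)=\sum_{\sigma\in(x+\mathbb Z)\cap(0,b]}P\big(\mathrm{Bin}(m,\sigma/b)=\sigma-x\big).$$

**LEMMA 6.** *Let $b\ge2$ and $\delta=\max(|x-x'|,|y-y'|)$. Then*

$$|G_b(x,y)-G_b(x',y')|^2\le C\delta^2(\rho_b(x)+\rho_b(y)). \tag{3.10}$$

*If $m=b+y-x$ is an integer and $|y-x|\le b/2$, then*

$$|H_b(x,y)-G_b(x,y)|\le C(\log b+|y-x|/\sqrt b). \tag{3.11}$$

*Proof.* Put $d=\min(|x|,|y|)$. Differentiating under the integral sign gives

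$$G_b\le C\sqrt b,\qquad|\partial_bG_b|\le C/\sqrt b,$$
$$|\partial_xG_b|,\ |\partial_yG_b|\le\min\Big(1,\frac b{(|x|+|y|)^2}\Big)+2e^{-2d^2/b}\le C\rho_b(d).$$

If $d\le\sqrt b$ or $\delta\le d/2$, then (3.10) follows from the last bound. Otherwise use $G_b^2\le Cb\le C\delta^2b/d^2$.

For (3.11), let $v(\sigma)=m\sigma(b-\sigma)/b^2$. Let $\phi(\sigma)$ be the value at zero of the normal density with mean $x+(y-x)\sigma/b$ and variance $v(\sigma)$. By the uniform local limit theorem for the binomial law, the term of $H_b$ with index $\sigma$ differs from $\phi(\sigma)$ by at most $C/v(\sigma)$. These errors sum to $O(\log b)$ over $1\le\sigma\le b-1$, and the remaining terms contribute $O(1)$.

Next, $\phi(\sigma)\le C\min(\sigma,b-\sigma)^{-1/2}$. Also $\phi$ has a bounded number of intervals of monotonicity, since $\phi'/\phi$ is a rational function of bounded degree. Replacing the sum by an integral therefore costs $O(1)$. Finally,

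$$\int_0^b\phi(\sigma)\,d\sigma=(b/m)\,G_m(x,y)=G_b(x,y)+O(|m-b|/\sqrt b).\qquad\square$$

Put $Y_I=H_b(x,y)-G_b(x',y')$. By (3.4) and Lemma 6, $|Y_I|\le C\lambda^2$ w.h.p.

We need a bound on $Y_I$ that also decays away from zero. Assume (3.4), and let $C'$ be large. If $|x|>C'(b\lambda)^{1/2}$, then Hoeffding's inequality and (2.2) bound both $H_b(x,y)$ and $G_b(x,y)$ by $Cn\exp(-x^2/3b)\le C\rho_b(x)^{1/2}$. For the other values of $x$ we have $\lambda\rho_b(x)\ge c$, and we use (3.11). In both cases

$$|H_b(x,y)-G_b(x,y)|^2\le C\lambda(\lambda+\log^2b)\,\rho_b(x).$$

Moreover, (3.4) gives $\delta\le|R(t)|+C\lambda$ for either endpoint $t$ of $I$. Together with (3.10), this shows that within one generation

$$\sum_IY_I^2\le C\sum_{t\in T_b}\big(\lambda^2+\lambda\log^2b+R(t)^2\big)\rho_b(D(t)).$$

For $\lambda^2\le b\le\lambda^8$, the right-hand side is at most $C\lambda^2\Lambda/\sqrt b$ by Lemma 5. For $b>\lambda^8$, it is at most $C\lambda^4(\lambda n/b)^{1/2}$ by (3.4) and Lemma 4. Summing the two geometric series, we obtain a.s. for large $n$

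$$\sum_{I:\ n|I|\ge\lambda^2}Y_I^2\le C\lambda\Lambda. \tag{3.12}$$

From now on, let $b\in[\lambda^2,2\lambda^2)$ belong to the last generation, and let $t\in T_b$. Denote by $\hat N(t)$ and $\hat\ell(t)$ the sums of $H_b(x,y)$ and of $G_b(x',y')$ over the intervals of this generation contained in $(0,t]$.

For intervals $I$ of earlier generations, the variables $d_I=Y_{I'}+Y_{I''}-Y_I$ are martingale differences with respect to $(\mathcal F_I)$. Since $(0,t]$ is a disjoint union of $O(\lambda)$ dyadic intervals, telescoping gives w.h.p.

$$\hat N(t)-\hat\ell(t)=\sum_{I\subset(0,t]}d_I+O(\lambda^3).$$

The inequality $e^{z-z^2}\le1+z+2z^2\,1\{|z|>\frac12\}$ holds for all real $z$. Hence, for $\theta=\pm\Lambda^{-1/2}$,

$$E\exp\sum_{I\subset(0,t]}\Big(\theta d_I-\theta^2d_I^2-2\theta^2E\big[d_I^2\,1\{|\theta d_I|>\tfrac12\}\mid\mathcal F_I\big]\Big)\le1 .$$

We have $|d_I|\le Cn$ always and $|d_I|\le C\lambda^2$ w.h.p. By Markov's inequality, the conditional expectations therefore sum to at most $1$ w.h.p. It follows that w.h.p.

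$$\Big|\sum d_I\Big|\le\Lambda^{-1/2}\sum d_I^2+C\lambda\Lambda^{1/2}.$$

By (3.12), a.s. for large $n$,

$$\max_{t\in T_b}|\hat N(t)-\hat\ell(t)|\le C\lambda\sqrt\Lambda. \tag{3.13}$$

It remains to remove the hats. Condition on the data of all earlier generations. The $N(I)$ of the last generation are then independent, and so are the $\ell(I)$. W.h.p. each $I$ contains at most $2b$ observations.

Starting from a zero of $D$ with $m\le2b$ observations left in $I$, the expected number of further zeros in $I$ is at most

$$\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\le C\sqrt b .$$

This is the sum in the first-moment computation of HELMERS (1994). Starting from a zero of $K$, the expected further local time in $I$ is also at most $C\sqrt b$. By the Markov property, both $X=N(I)$ and $X=\ell(I)$ satisfy

$$EX^r\le r!\,(C\sqrt b)^{r-1}EX,\qquad r\ge1,$$

under the conditional law. As $\sqrt b\le2\lambda$, Bernstein's inequality gives w.h.p.

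$$\max_{T_b}|N-\hat N|\le C\big(\lambda\hat N(1)^{1/2}+\lambda^2\big),\qquad\max_{T_b}|\ell-\hat\ell|\le C\big(\lambda\hat\ell(1)^{1/2}+\lambda^2\big). \tag{3.14}$$

The first inequality and (2.1) show that $\hat N(1)\le C\Lambda$. Then (3.13) shows that $\hat\ell(1)\le C\Lambda$. Thus (3.13) and (3.14) yield $\max_{T_b}|N-\ell|\le C\lambda\sqrt\Lambda$, a.s. for large $n$.

Between neighbouring points of $T_b$, the process $N$ increases by at most $b+1$. By (2.2), $\ell$ increases by $O(\lambda^2)$ w.h.p. Dividing by $\sqrt n$ completes the proof of Theorem 2. □

## 4. CONCLUDING REMARKS

Theorems 1 and 2 identify $r_n$ as the exact order of the best almost sure approximation of the empirical local time at zero by that of a Kiefer process. Two points about their scope should be noted.

**REMARK 4.1.** The obstruction in Theorem 1 lies in the dependence between neighbouring sample sizes. The theorem gives no lower bound when the joint law of the approximating bridges is left free. It is therefore consistent with the results of Révész and Khoshnevisan. For the same reason, the Corollary has to specify how resamples of different sizes are related.

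**REMARK 4.2.** The constants $c$ and $C$ in the two theorems do not match, and we have not identified the optimal one. Theorem 2 concerns the level zero only. Theorem 1 is, a fortiori, a lower bound for Kiefer approximation uniformly over all levels, but we do not claim that it is sharp for that problem.
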